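# Reversing Epistemic Irrelevance with Hidden Variables: Sharp Bounds for Positive Imprecise Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moral's epistemic irrelevance for sets of desirable gambles is asymmetric, and it can determine the direction of an arc. This paper measures how far that direction survives when hidden variables and approximation errors are allowed. Consider a homogeneous imprecise Markov chain of length $n$ on $q$ values, with positive lower probabilities and at least one imprecise transition. Let $m_n(\varepsilon)$ be the number of hidden states needed to generate it backwards, with error at most $\varepsilon$ in the upper previsions of gambles with values in $[0,1]$. For fixed $0<\varepsilon<1/2$ we prove that

$$\log m_n(\varepsilon)=n\bar h+\sqrt{nV}\,\Phi^{-1}(1-2\varepsilon)+o(\sqrt n),$$

where $\bar h>0$ is the upper entropy rate, $V$ is the associated variance and $\Phi$ is the standard normal distribution function. For $\varepsilon=1/2$, only $q+1$ states are needed. For memoryless chains under the same hypotheses, we also find the exact number of states needed for zero error in every order of the variables.

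**Keywords.** Desirable gambles, epistemic irrelevance, imprecise Markov chains, hidden variables, arc reversal, upper entropy.

## 1 Introduction

Moral [15] defined conditional epistemic irrelevance for sets of desirable gambles through a decomposition of the global set into a marginal part and a conditional part. He observed that a set may decompose along an arc $X\to Y$ and fail to decompose along $Y\to X$, so that an imprecise model can reveal an orientation which a probability distribution cannot. His asymmetrical D-separation criterion has the same feature. In a chain, the present separates the past from the future, but it does not separate the future from the past.

The asymmetry has since been studied in several forms. Cozman and Walley [6] examined the direct and reverse graphoid properties for credal sets. Asymmetric separation was established for trees in [8] and for general networks in [7]. Hu and Li [12] showed that independence in both directions is very restrictive for sublinear expectations. Škulj [17] defined the time reversal of imprecise Markov chains and developed it mainly under strong independence. To our knowledge, none of this work bounds the cost of undoing the asymmetry. A wrongly oriented model might become correct, or nearly so, after adding a small hidden variable. For precise hidden Markov models, reversal needs no additional states [10].

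We determine this cost for homogeneous chains with positive lower probabilities and at least one imprecise transition. For any fixed error strictly between $0$ and $1/2$, a hidden chain running backwards needs, to first order, as much memory as it takes to store the whole sequence in compressed form. If every transition set contains the uniform distribution, the number of hidden states must be a constant fraction of the number of sequences, however small the imprecision is. These lower bounds hold even if only upper probabilities of events have to be approximated. At error $1/2$, a number of states independent of the length suffices.

The formula in the abstract has the form of Strassen's expansion for source coding [18, 13], with $2\varepsilon$ in place of $\varepsilon$. Maximum entropy is a classical coding rate for adversarial sources [3] and a standard measure of uncertainty for credal sets [1]. The main new step is Theorem 3, which shows that reversing an arc forces a model to solve a coding problem.

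Section 2 introduces the models. Section 3 treats exact reversal, Section 4 treats approximate reversal, and Section 5 gives the conclusions.

## 2 Sets of Desirable Gambles and Chains

Each variable $X$ takes values in a finite set $U_X$, and logarithms are natural. A set of gambles $\mathcal D$ is *coherent* if it excludes $0$, contains every nonzero $f\ge0$, and is closed under sums and positive multiples. Its upper prevision is

$$\overline E[f]=\inf\{\alpha:\alpha-f\in\mathcal D\}=\max_{p\in\mathcal M}E_p[f],$$

where $\mathcal M=\{p:E_p[g]\ge0\ \forall g\in\mathcal D\}$ is its credal set. Upper probabilities are written $\overline P$. Every nonempty compact convex set of distributions is the credal set of some coherent set, so we may specify local models by their credal sets.

### 2.1 Epistemic Irrelevance

Consider a coherent set $\mathcal D(X,Z)$ and a coherent set $\mathcal D(Y|z)$ for each $z\in U_Z$. Their product $\mathcal D(X,Z)\otimes\mathcal D(Y|Z)$ consists of the nonzero gambles $g+g'$ such that $g\in\mathcal D(X,Z)\cup\{0\}$ and $g'(x,z,\cdot)\in\mathcal D(Y|z)\cup\{0\}$ for all $x,z$. It is coherent. Following [15], $X$ is *irrelevant to $Y$ given $Z$*, written $I(X,Y|Z)$, when the global set is such a product.

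The upper prevision of a product is given by Walley's marginal extension formula [19]:

$$\overline E[f]=\overline E[F],\qquad\text{where } F(x,z)=\max_{p\in\mathcal M(Y|z)}E_p[f(x,z,\cdot)].\tag{1}$$

Indeed, $\alpha-f=g+g'$ implies $\alpha-g\ge F$, and so $\alpha\ge\overline E[F]$. Conversely, for $\delta>0$ we can take $g=\overline E[F]+\delta-F$ and $g'=F+\delta-f$.

It follows that the credal set of the product consists of the distributions $\rho(x,z)p_{x,z}(y)$ with $\rho\in\mathcal M(X,Z)$ and $p_{x,z}\in\mathcal M(Y|z)$, since these form a compact convex set with upper prevision (1).

### 2.2 Imprecise Markov Chains

Let $X_1,\dots,X_n$ take values in a set $U$ with $q\ge2$ elements. A *chain* is a product, read from left to right,

$$\mathcal D_n=\mathcal D(X_1)\otimes\mathcal D(X_2|X_1)\otimes\cdots\otimes\mathcal D(X_n|X_{n-1}),$$

with the same conditional family at every step. Let $K_{\rm in}$ be the credal set of $X_1$, and let $K_x$ be the credal set for the value following $x$. The credal set $\mathcal M_n$ of $\mathcal D_n$ consists of all $P$ with

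$$P(X_1)\in K_{\rm in},\qquad P(X_{i+1}|x_1,\dots,x_i)\in K_{x_i}.$$

This is the usual imprecise Markov chain under epistemic irrelevance [9]. We call the chain

- *positive* if all the distributions in $K_{\rm in}$ and in the sets $K_x$ are strictly positive;
- *imprecise* if some $K_x$, $x\in U$, has more than one element;
- *memoryless* if $K_{\rm in}$ and all the $K_x$ coincide.

Split the sequence into an initial block $B$ and a final block $A$. By (1), the chain has the upper prevision of a product $\mathcal D(B)\otimes\mathcal D(A|B)$. The conditional upper prevision $\overline E[\cdot|b]$ is that of the chain started from $K_x$, where $x$ is the last coordinate of $b$. Also by (1), any subsequence of a memoryless chain has the upper prevision of a shorter memoryless chain with the same local set.

### 2.3 Hidden Variables

A *hidden chain* with outputs $Y_1,\dots,Y_n$ is a product

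$$\mathcal D(Z_0)\otimes\mathcal D(Y_1,Z_1|Z_0)\otimes\cdots\otimes\mathcal D(Y_n,Z_n|Z_{n-1}).$$

Its local sets are arbitrary coherent sets. They may have zero probabilities and may change from step to step. The *width* of the hidden chain is $\max_t|U_{Z_t}|$.

Suppose that the outputs are $X_1,\dots,X_n$ in some order, and let $\overline E'$ be the upper prevision of the hidden chain. Its *error* is

$$\max_{f:U^n\to[0,1]}\big|\overline E'[f]-\overline E[f]\big|.$$

We write $m_n(\varepsilon)$ for the least width that achieves error at most $\varepsilon$ in the order $X_n,\dots,X_1$. Equal sets of desirable gambles have equal upper previsions, so our lower bounds also apply to representations of $\mathcal D_n$ itself. Our constructions concern upper previsions only.

In the original order, width $q$ gives error zero, and width $1$ does so for a memoryless chain.

**Example 1** *Take the memoryless chain for a coin whose probability of heads lies in $[0.49,0.51]$. Its credal set is a Santha–Vazirani source [16, 2]. Theorems 2 and 4 will give*

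$$m_n(0)=2^{n-1},\qquad m_n(0.499)=\Theta(2^n),\qquad m_n(1/2)\le2.$$

The lower bounds use just one property of hidden chains. We say that an upper prevision $\overline E'$ on $(A,B)$ has a *separator of size $m$ from $A$ to $B$* if there are a variable $Z$ with at most $m$ values, a credal set $R$ on $(A,Z)$, and credal sets $R_z$ on $B$, such that

$$\overline E'[f]=\max_{\rho\in R}\sum_{a,z}\rho(a,z)\max_{p\in R_z}E_p[f(a,\cdot)].\tag{2}$$

By (1), these are exactly the marginal upper previsions of sets satisfying $I(A,B|Z)$. In a hidden chain, repeated use of (1) shows that $Z_t$ is a separator from $(Y_1,\dots,Y_t)$ to $(Y_{t+1},\dots,Y_n)$. A separator remains one when $A$ and $B$ are replaced by subvectors. For a single distribution, the least size of a separator is the nonnegative rank of its table [5], which is symmetric in $A$ and $B$.

**Example 2** *The decomposition in Moral's definition is what makes the question meaningful. Add a binary variable $Z$ to any $\mathcal D(A,B)$ by natural extension, with no further assessments. Every set conditioned on a value of $Z$ is then vacuous. So the weaker requirement $\mathcal D(B|a,z)=\mathcal D(B|z)$ can always be met with two hidden values.*

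## 3 Exact Reversal

An arc $B\to A$ can always be reversed by letting $Z$ be a copy of $B$. The first theorem shows that this is often optimal, even when $A$ is binary.

**Theorem 1** *Consider $\mathcal D(B)\otimes\mathcal D(A|B)$, and let $p$ be an extreme point of $\mathcal M(B)$. The size of any separator from $A$ to $B$ is at least the number of values $b$ such that $p(b)>0$ and $\mathcal M(A|b)$ has more than one element.*

Proof.- There is a list of linear functionals whose lexicographic order on $\mathbb R^{U_B}$ is total and makes $p$ the greatest element of $\mathcal M(B)$. To obtain it, note that if $\mathcal M(B)\ne\{p\}$, a supporting functional at $p$ cuts out a face of smaller dimension. Repeat this until the face is $\{p\}$, and then append the coordinate functionals. The order is compatible with sums and positive multiples.

Assume (2), and let $p_z$ be the greatest element of the compact set $R_z$. Choose any $k_b\in\mathcal M(A|b)$ for each $b$, and put $P(a,b)=p(b)k_b(a)$. As $P$ belongs to the joint credal set, we can write

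$$P(a,\cdot)=\sum_z\rho(a,z)p_{a,z},\qquad \rho\in R,\quad p_{a,z}\in R_z.$$

By (2), the distribution $\sum_{a,z}\rho(a,z)p_z$ belongs to $\mathcal M(B)$. It would be strictly greater than $p=\sum_{a,z}\rho(a,z)p_{a,z}$ if $p_{a,z}\ne p_z$ for some pair with $\rho(a,z)>0$. Hence no such pair exists, and every $P(a,\cdot)$ lies in the linear span of the vectors $p_z$.

This span does not depend on the choice of the $k_b$. If $b$ is as in the statement, change $k_b$ alone and subtract. This shows that the unit vector at $b$ is in the span. The result follows by comparing dimensions. ■

For a permutation $\pi$ of $\{1,\dots,n\}$, put $j_t=\max\{\pi(1),\dots,\pi(t)\}$ and $w(\pi)=\max_t(j_t-t)$. Thus $w(\pi)$ is the largest number of variables that have been skipped at any one time.

**Theorem 2**

*(a) Every chain has $m_n(0)\le q^{n-1}$. Equality holds if the chain is positive and every $K_x$ has more than one element.*

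*(b) For a positive, imprecise, memoryless chain, the least width that achieves error zero in the order $X_{\pi(1)},\dots,X_{\pi(n)}$ is $q^{w(\pi)}$.*

Proof.- For (a), let $Z_0$ be constant, and use $\mathcal D_n$ as the first local set, with $Y_1=X_n$ and $Z_1=(X_1,\dots,X_{n-1})$. The remaining steps output the stored values. For the lower bound, apply Theorem 1 with $A=X_n$ and $B=(X_1,\dots,X_{n-1})$.

For (b), let $Z_t$ store the $j_t-t$ variables of index at most $j_t$ that have not been output, with $j_0=0$. At step $t$, if $j_t>j_{t-1}$, draw $X_{j_{t-1}+1},\dots,X_{j_t}$ from the memoryless chain. In either case, output $X_{\pi(t)}$ and update the store. The vector $(Y_1,\dots,Y_t,Z_t)$ is a rearrangement of $(X_1,\dots,X_{j_t})$, so (1) shows that the error is zero.

For the lower bound, choose $t$ with $j_t-t=w(\pi)$. Let $A=X_{j_t}$, and let $B$ consist of the $w(\pi)$ skipped variables. Their marginal is a memoryless chain ending in $A$. In any representation with error zero, $Z_t$ is a separator from $A$ to $B$, and Theorem 1 applies. ■

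## 4 Approximate Reversal

The dimension argument above does not tolerate a fixed error. We replace it by a comparison of two events. In the correct model their upper probabilities are far apart, whereas a model with a small separator cannot make the first much larger than the second.

### 4.1 Points of Small Probability

For a credal set $K$ on a finite set $\Omega$, a number $L>0$ and $C\subseteq\Omega$, define

$$\overline P_L(C)=\sup_{p\in K}\ p\big(\{\omega\in C:p(\omega)\le1/L\}\big).$$

This is at most $\overline P(C)$ and is nonincreasing in $L$. The next lemma is a version for credal sets of the information-spectrum bounds of source coding [11].

**Lemma 1**

*(a) For every $S\subseteq\Omega$, we have $\overline P(\Omega\setminus S)\ge\overline P_L(\Omega)-|S|/L$.*

*(b) For every $C\subseteq\Omega$ and $\gamma>0$, there is a set $S$ with $|S|\le L/\gamma$ and $\overline P(C\setminus S)\le\overline P_L(C)+\gamma$.*

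Proof.- For (a), the points of $S$ with $p(\omega)\le1/L$ have total probability at most $|S|/L$.

For (b), let $\Sigma$ be the set of functions $s:\Omega\to[0,1]$ with sum at most $L$, and put

$$\Psi(p,s)=\sum_{\omega\in C}p(\omega)(1-s(\omega)).$$

For each $p\in K$, the indicator of $\{p>1/L\}$ belongs to $\Sigma$, so $\min_s\Psi(p,s)\le\overline P_L(C)$. Both $K$ and $\Sigma$ are compact and convex, and $\Psi$ is affine in each argument. By the minimax theorem, a single $s\in\Sigma$ satisfies $\Psi(p,s)\le\overline P_L(C)$ for every $p\in K$. Take $S=\{s>\gamma\}$. Then $|S|\le L/\gamma$ and $p(C\setminus S)\le\Psi(p,s)+\gamma$. ■

We shall use auxiliary random choices, for which we write $\Pr$ and $\mathbb E$. Talagrand's inequality [14, Corollary 4.10] states that if $F$ is convex and $\sigma$-Lipschitz for the Euclidean norm, and its arguments are independent variables in $[0,1]$, then

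$$\Pr\big(|F-\operatorname{med}F|\ge\delta\big)\le4e^{-\delta^2/(4\sigma^2)}.\tag{3}$$

Integration gives $\operatorname{Var}F\le16\sigma^2$.

We apply this to suprema of linear functions whose coefficients lie in $[0,\tau]$ and sum to at most $1$. For these we can take $\sigma^2=\tau$. In particular, (3) holds for $\overline P_L(C)$ with $\sigma^2=1/L$ when points are placed in $C$ independently.

### 4.2 A Lower Bound for One Arc

The first hypothesis below says that $A$ is imprecise enough to carry any one of $r$ messages. The second says that a sparse random set of values of $B$ has small upper probability.

**Theorem 3** *Let $\overline P$ be the upper probability of $\mathcal D(B)\otimes\mathcal D(A|B)$. Let $r\ge2$ be an integer and $0<\gamma<1$. Assume:*

*(i) there is a map $\psi:U_A\to\{1,\dots,r\}$ with $\overline P(\psi(A)=j\,|\,b)\ge1-\gamma$ for all $j$ and $b$;*

*(ii) if $C$ contains each point of $U_B$ independently with probability $1/r$, then $\mathbb E\,\overline P(B\in C)\le\gamma$.*

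*Suppose that $\overline E'$ has a separator of size $m$ from $A$ to $B$, and that $|\overline P'-\overline P|\le\varepsilon$ on all events. Then*

$$2\varepsilon\ \ge\ \overline P_N(U_B)-5\gamma,\qquad N=65r^2m/\gamma^4,$$

*where $\overline P_N$ refers to the credal set $\mathcal M(B)$.*

Proof.- Write $\overline E'$ as in (2), and let $\overline P^z$ and $\overline P^z_L$ refer to $R_z$. Give each point of $U_B$ an independent uniform colour in $\{1,\dots,r\}$, and let $C_1,\dots,C_r$ be the colour classes.

Call a positive integer $L$ *good for $z$* if

$$\overline P^z_L(C_j)\le\overline P^z_L(C_1)+\gamma\qquad\text{for all }j.$$

The $r$ variables $\overline P^z_L(C_j)$ have the same distribution, and $L$ is good if all of them are within $\gamma/2$ of a common median. By (3), $L$ fails to be good with probability at most $4re^{-\gamma^2L/16}$. So the least good integer $L_z$ exists, and

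$$\mathbb E L_z\le1+\sum_{L\ge1}4re^{-\gamma^2L/16}\le65r/\gamma^2.$$

For each colouring and each pair $z,j$, Lemma 1(b) gives a set $S_{z,j}$ of size at most $L_z/\gamma$ with

$$\overline P^z(C_j\setminus S_{z,j})\le\overline P^z_{L_z}(C_j)+\gamma\le\overline P^z(C_1)+2\gamma.\tag{4}$$

Let $S$ be the union of these sets. There are at most $mr$ of them, so $\mathbb E|S|\le\gamma N$. Consider the events

$$F_1=\{B\in C_{\psi(A)}\setminus S\},\qquad F_2=\{B\in C_1\}.$$

Substituting (4) in (2) gives $\overline P'(F_1)\le\overline P'(F_2)+2\gamma$. Therefore

$$\overline P(F_1)\le\overline P(F_2)+2\varepsilon+2\gamma.$$

On the other hand, (i) gives $\overline P(F_1|b)\ge1-\gamma$ for every $b\notin S$. By (1) and Lemma 1(a),

$$\overline P(F_1)\ge(1-\gamma)\overline P(B\notin S)\ge\overline P_N(U_B)-|S|/N-\gamma.$$

Combine the last two inequalities and average over the colouring. Since $\mathbb E|S|/N\le\gamma$, and $\mathbb E\,\overline P(F_2)\le\gamma$ by (ii), the result follows. ■

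For chains, the hypotheses hold with a final block whose length does not depend on $n$.

**Lemma 2** *For a positive imprecise chain and $0<\gamma<1$, there are $r$ and $t$ such that, for all $n>t$, conditions (i) and (ii) hold for $B=(X_1,\dots,X_{n-t})$ and $A=(X_{n-t+1},\dots,X_n)$.*

Proof.- By positivity and compactness, all local probabilities are at most some $u<1$. Choose an integer $j\ge1$ with $4qu^{j/2}/(1-\sqrt u)\le\gamma/2$, and then an integer $r\ge2q^j/\gamma$.

To prove (ii), put $k=n-t$. For $0\le i\le k$ and an initial sequence $y\in U^{k-i}$, let $W(y)=\overline P(B\in C|y)$. Let $e_i$ be the maximum of $\mathbb EW(y)$ over these $y$. As $W(y)=0$ unless one of the $q^i$ continuations of $y$ is in $C$, we have $e_i\le q^i/r$. This settles the case $k\le j$.

Each continuation of $y$ has conditional probability at most $u^i$. So (3) gives $\operatorname{Var}W(y)\le16u^i$, and hence $\mathbb E|W(y)-\mathbb EW(y)|\le4u^{i/2}$. For $y'\in U^{k-i-1}$, formula (1) gives

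$$W(y')\le\max_{x\in U}W(y'x)\le e_i+\sum_{x\in U}\big|W(y'x)-\mathbb EW(y'x)\big|.$$

Thus $e_{i+1}\le e_i+4qu^{i/2}$. For $k>j$ we obtain

$$\mathbb E\,\overline P(B\in C)=e_k\le q^j/r+4q\sum_{i\ge j}u^{i/2}\le\gamma.$$

For (i), some $K_x$ contains a segment. So there are distinct transition matrices $T_1,\dots,T_r$ whose rows lie in the corresponding sets $K_x$. These matrices are positive. Under each of them, and from every initial state, the empirical transition matrix converges almost surely to the true one. Let $\psi(a)$ be the index of a matrix nearest to the empirical transition matrix of $a$, with undefined rows filled arbitrarily. Then (i) holds when $t$ is large enough. ■

### 4.3 Upper Entropy

Consider a positive chain. Call a transition matrix $T$ *admissible* if each row $T_x$ belongs to $K_x$, and let $\mu_T$ be its stationary distribution. With $H$ the Shannon entropy, the *upper entropy rate* is

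$$\bar h=\max_{T\text{ admissible}}h(T),\qquad h(T)=\sum_x\mu_T(x)H(T_x).$$

It is positive, and by compactness it is attained at some $T^*$, with stationary distribution $\mu^*$. As $T^*$ is irreducible, the Poisson equation

$$H(T^*_x)+E_{T^*_x}[v]-v(x)=\bar h$$

has a solution $v:U\to\mathbb R$. For $p\in K_x$ define

$$d(x,p)=\bar h+v(x)-H(p)-E_p[v],\qquad s(p)=\operatorname{Var}_p(v-\log p).$$

Every admissible $T$ satisfies $\sum_x\mu_T(x)d(x,T_x)=\bar h-h(T)\ge0$. Applying this to a matrix that differs from $T^*$ in one row shows that $d\ge0$. Since $d(x,\cdot)$ is strictly convex, it vanishes only at $T^*_x$. In particular $T^*$ is unique.

We put

$$V=\sum_x\mu^*(x)s(T^*_x),\qquad G(c)=\Pr(\sqrt V\,\mathcal N>c),$$

where $\mathcal N$ is a standard normal variable. Neither $\bar h$ nor $V$ depends on $K_{\rm in}$. For a memoryless chain, $\bar h=H(p^*)$ and $V=\operatorname{Var}_{p^*}(\log p^*)$, where $p^*$ has maximum entropy in the local credal set.

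**Lemma 3** *For a positive chain, if $c\ne0$ and $\log L_n=n\bar h+c\sqrt n+o(\sqrt n)$, then $\overline P_{L_n}(U^n)\to G(c)$. If $(\log L_n-n\bar h)/\sqrt n\to\infty$, then $\overline P_{L_n}(U^n)\to0$.*

Proof.- The second assertion follows from the first by monotonicity. For $P\in\mathcal M_n$ and $1\le i<n$, let $p_i=P(X_{i+1}|X_1,\dots,X_i)$. Define

$$M=\sum_{i<n}\Big(v(X_{i+1})-\log p_i(X_{i+1})-E_{p_i}[v]-H(p_i)\Big),\qquad D=\sum_{i<n}d(X_i,p_i).$$

Under $P$, the terms of $M$ are uniformly bounded martingale differences with conditional variances $s(p_i)$. So $E_P[M^2]=O(n)$. Telescoping gives

$$-\log P(X_1,\dots,X_n)=n\bar h+M-D+O(1).\tag{5}$$

These bounds are uniform in $P$.

Suppose first that $P_n\in\mathcal M_n$ has $D\le n^{2/3}$ on every sequence. We claim that $M/\sqrt n$ converges in distribution to $\sqrt V\mathcal N$. Let $v'$ solve the Poisson equation $s(T^*_x)+E_{T^*_x}[v']-v'(x)=V$. The function

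$$\Gamma(x,p)=s(p)+E_p[v']-v'(x)-V$$

is continuous on $K_x$ and vanishes at $T^*_x$. By compactness, for each $\beta>0$ there is a constant $C_\beta$ with $|\Gamma|\le\beta+C_\beta d$. Hence $\sum_i\Gamma(X_i,p_i)=o(n)$, uniformly over sequences.

Moreover, $\sum_i(E_{p_i}[v']-v'(X_i))$ differs by $O(1)$ from a sum of bounded martingale differences, so it is $o(n)$ in probability. Therefore $n^{-1}\sum_is(p_i)\to V$ in probability.

For $V>0$, the claim follows from the martingale central limit theorem [4, Theorem 35.12]. That theorem requires this convergence of the conditional variances and the Lindeberg condition, which holds because the differences are bounded. For $V=0$, bounded convergence gives $E_{P_n}[M^2]=o(n)$, which again proves the claim.

A Markov distribution with matrix $T^*$ has $D=0$. Since $G$ is continuous at $c$, the claim and (5) give $\liminf\overline P_{L_n}(U^n)\ge G(c)$.

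Now take arbitrary $P_n\in\mathcal M_n$. Define $P'_n\in\mathcal M_n$ by following $P_n$ until the next transition would make the accumulated sum of $d$ exceed $n^{2/3}$, and using $T^*$ from that transition on. This is possible because $d(X_i,p_i)$ is known before $X_{i+1}$ is drawn. The claim applies to $P'_n$. On sequences for which $P_n$ has $D\le n^{2/3}$, the two distributions have the same probability and the same value of $M$. By (5) and $D\ge0$,

$$P_n\big(P_n(X_1,\dots,X_n)\le1/L_n\big)\le P'_n\big(M\ge c\sqrt n-o(\sqrt n)\big)+P_n\big(M\ge n^{2/3}-O(\sqrt n)\big),$$

where each $M$ is computed from the distribution in front of it. The first term tends to $G(c)$. The second tends to zero by Chebyshev's inequality. ■

### 4.4 The Width of a Reversed Chain

**Theorem 4** *Fix a positive imprecise chain.*

*(a) For every fixed $0<\varepsilon<1/2$,*

$$\log m_n(\varepsilon)=n\bar h+\sqrt{nV}\,\Phi^{-1}(1-2\varepsilon)+o(\sqrt n).$$

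*(b) If every $K_x$ contains the uniform distribution, then for every $0\le\varepsilon<1/2$ there is $\kappa>0$ such that $\kappa q^n\le m_n(\varepsilon)\le q^{n-1}$ for all $n$.*

*(c) For all $n$, $m_n(1/2)\le q+1$. If the chain is memoryless, $m_n(1/2)\le2$.*

*The same statements hold if the error is measured only on events.*

Proof.- We prove the lower bounds using events, and the upper bounds for all gambles with values in $[0,1]$.

*Part (c).* Fix a Markov distribution $P^*\in\mathcal M_n$. Read backwards, it is again Markov, with transitions that may depend on the step. Let a fair coin choose between two modes. In the *precise mode*, generate $P^*$ backwards, remembering the last output. In the *vacuous mode*, give every output the vacuous model. This needs $q+1$ states. In the memoryless case $P^*$ can be a product distribution, and two states suffice.

The resulting upper prevision of $f$ is the midpoint of the interval $[E_{P^*}[f],\max f]$. That interval contains $\overline E[f]$ and has length at most $1$.

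*Part (b).* Choose $\gamma>0$ with $5\gamma<1-2\varepsilon$, and take $r,t$ from Lemma 2. In a reversed hidden chain of width $m$, the variable $Z_t$ is a separator of size $m$ from the last $t$ variables to the first $n-t$.

A distribution with uniform transitions shows that $\overline P_N(U^{n-t})=1$ whenever $N\le q^{n-t-1}$. So Theorem 3 forces

$$65r^2m/\gamma^4>q^{n-t-1}\qquad\text{for }n>t.$$

This gives $\kappa$, which we decrease if necessary to cover $n\le t$. The upper bound is Theorem 2(a).

*Lower bound in (a).* Take $c\ne0$ with $G(c)>2\varepsilon$. Choose $\gamma>0$ with $5\gamma<G(c)-2\varepsilon$, and take $r,t$ from Lemma 2. Suppose that $\log m_n(\varepsilon)\le n\bar h+c\sqrt n$ for infinitely many $n$. For those $n>t$, Theorem 3 and monotonicity give

$$2\varepsilon\ge\overline P_{N_n}(U^{n-t})-5\gamma,\qquad N_n=65r^2\gamma^{-4}e^{n\bar h+c\sqrt n}.$$

By Lemma 3 the right side tends to $G(c)-5\gamma$, a contradiction.

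*Upper bound in (a).* We store the sequence when it fits in the available memory. When it does not, we store a slightly shorter initial block and complete it as in part (c), which halves the loss.

Take $c\ne0$ with $G(c)<2\varepsilon$. Let $l=\lceil n^{2/3}\rceil$ and $k=n-l$. Let $B$ be the first $k$ variables and $A$ the last $l$. Lemma 3 and Lemma 1(b), with $\gamma=1/n$, give sets $S_1,S_2\subseteq U^k$ and $S_3\subseteq U^l$ such that

$$\begin{aligned}
|S_1|&\le ne^{k\bar h+c\sqrt n},&\overline P(B\notin S_1)&\le G(c)+o(1),\\
|S_2|&\le ne^{k\bar h+n^{3/5}},&\overline P(B\notin S_2)&=o(1),\\
|S_3|&\le qne^{l\bar h+n^{2/5}},&\max_b\overline P(A\notin S_3|b)&=o(1).
\end{aligned}$$

For $S_3$ we use $n^{2/5}/\sqrt l\to\infty$ and take a union over the $q$ possible last coordinates of $b$.

Let the credal set of $Z_0$ be the image of $\mathcal M_n$ under the following randomized map, applied to $(b,a)$.

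1. If $(b,a)\in S_1\times S_3$, store $(b,a)$. The hidden chain then outputs this sequence backwards.
2. If $b\in S_2\setminus S_1$, store $b$ and a mode chosen by a fair coin. The hidden chain generates $A$ backwards as in part (c), using in the precise mode the matrix $T^*$ started at the last coordinate of $b$. It then outputs $b$ backwards.
3. Otherwise, enter a single state that outputs a fixed sequence.

The width is at most $|S_1||S_3|+(q+1)|S_2|+1$. Since $\bar h>0$ and $n^{3/5}=o(l)$, its logarithm is at most $n\bar h+c\sqrt n+o(\sqrt n)$.

Let $0\le f\le1$. By (1), $\overline E'[f]=\overline E[f']$, where $f'(b,a)$ is the upper prevision of $f$ given $Z_0$, averaged over the randomized map. The gamble $f'$ has values in $[0,1]$ and equals $f$ on $S_1\times S_3$. For $b\in S_2\setminus S_1$, it does not depend on $a$, and as in part (c) it is within $1/2$ of $\overline E[f|b]$. Thus, for every $b$,

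$$\big|\overline E[f'|b]-\overline E[f|b]\big|\le\tfrac12I_{\{b\notin S_1\}}+I_{\{b\notin S_2\}}+\overline P(A\notin S_3|b).$$

By (1) and the subadditivity of upper previsions, the error is at most $G(c)/2+o(1)$. This is less than $\varepsilon$ for large $n$.

Finally, put $c_0=\sqrt V\,\Phi^{-1}(1-2\varepsilon)$. We have $G(c)>2\varepsilon$ for $c<c_0$ and $G(c)<2\varepsilon$ for $c>c_0$, also when $V=0$. Letting $c$ tend to $c_0$ from both sides proves (a). ■

**Example 3** *Neither hypothesis can simply be omitted from Theorem 4(a). A chain whose local models are all precise has $m_n(0)\le q$. The memoryless vacuous chain is imprecise but not positive, and it has $m_n(0)=1$.*

For memoryless chains, almost every order is as expensive, to first order, as the reverse one.

**Theorem 5** *Fix a positive, imprecise, memoryless chain and $0<\varepsilon<1/2$. Let $m_\pi$ be the least width that achieves error at most $\varepsilon$ in the order $\pi$. If $\pi$ is a uniformly random permutation of $\{1,\dots,n\}$, then $n^{-1}\log m_\pi\to\bar h$ in probability.*

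Proof.- By Lemmas 1 and 3, there is a set of at most $ne^{n\bar h+n^{3/5}}$ sequences whose complement has upper probability $o(1)$. Store the sequence in $Z_0$ if it is in this set, and output a fixed sequence otherwise. This gives the upper bound in every order.

For the lower bound, choose $\gamma>0$ with $5\gamma<1-2\varepsilon$, take $r,t$ from Lemma 2, and fix $0<\delta<1/2$. With probability tending to one, at least $t$ of the first $\lfloor\delta n\rfloor$ outputs have index greater than $(1-\delta)n$. Let $A$ consist of $t$ of them. Let $B$ consist of the variables of index at most $(1-\delta)n$ that have not been output by that time. There are at least $(1-2\delta)n-1$ of these.

The marginal on $(B,A)$ is a memoryless chain, and $Z_{\lfloor\delta n\rfloor}$ is a separator from $A$ to $B$. Theorem 3 and Lemma 3, with any $c\ne0$ such that $G(c)>2\varepsilon+5\gamma$, give

$$\log m_\pi\ge(1-2\delta)n\bar h-O(\sqrt n).$$

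As $\delta$ is arbitrary, the result follows. ■

## 5 Conclusions

For positive imprecise chains, the orientation detected by Moral's decomposition survives hidden states of any exponential rate below the upper entropy rate, together with any fixed error below $1/2$. Neither threshold can be raised, and for positive errors below $1/2$ the required number of states is determined to second order. The lower bounds use only one irrelevance statement, so they apply to any model satisfying it, whatever the rest of its graph.

Two questions remain open. The events in Theorem 3 come from a random colouring and need not have short descriptions, and we do not know whether simple events force the same rate. We have also not determined the rate for general chains with zero lower probabilities, where Example 3 shows that it can be smaller than the upper entropy rate.
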